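# A Short Proof of the Overoptimization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang and Hadfield-Menell studied an agent that maximizes a proxy for its principal's utility while ignoring some attributes of the world. Their main theorem says that every such proxy is arbitrarily costly if and only if the states that meet the resource constraint and a given utility level always form a compact set. We give a short, elementary proof. The original proof of necessity builds a proxy with the Tietze extension theorem and optimizes it along an infinite zigzag. In ours, the proxy is a single attribute and the agent moves in a straight line. We also settle a quantifier that the original statement leaves implicit. Its threshold must work for all initial states and all lower bounds on the other attributes, since necessity is false if either is fixed in advance.

## 1 Introduction

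When Eos asked Zeus to make Tithonus immortal, she forgot to mention youth. The attribute she named grew without limit, and the one she left out wasted away. Zhuang and Hadfield-Menell [6] asked when an AI system must treat its designer in this way. In their model, a human values $L$ attributes that compete for resources, and a robot optimizes a proxy that mentions only some of them. Their main result [6, Theorem 2] characterizes, by a compactness condition, when every such proxy leads to arbitrarily low utility.

The harder half is the necessity of compactness. Given an unbounded set of acceptable states, one must find a proxy that can be fully optimized without ruining the human. The original argument fits a proxy to a sequence of acceptable states and steers the robot through all of them. We avoid both constructions with one observation: *if the lower bounds on the attributes are placed at an acceptable state, then every feasible state is acceptable.* This settles the matter when the acceptable states are unbounded below. When they are bounded below, a single feasible ray does the job.

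This paper offers 1) a proof of necessity that uses only single-attribute proxies and straight paths; 2) a threshold for sufficiency that is independent of the proxy and of the other lower bounds; and 3) examples showing that the equivalence fails under weaker readings of its statement. The whole proof of the theorem is in Section 3 and does not use the examples.

### 1.1 Related Work

**The Original Proof.** The model and theorem are due to Zhuang and Hadfield-Menell [6]. Our proof of sufficiency is their exchange argument, with the threshold chosen first. Their proof of necessity has two cases. When an attribute tends to $+\infty$, they use it as the proxy and rely on the fact that lowering attributes preserves the resource constraint. We borrow both ideas, and replace their zigzag by a ray. When an attribute tends to $-\infty$, they pass to a sequence of constrained utility maximizers, define a proxy on that sequence, extend it by Tietze's theorem, and zigzag again. Our observation about lower bounds replaces all of these steps.

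**Later Work on the Model.** Neth [4] reviews the result and argues that proxies which omit attributes are too narrow a class. (We have seen only the opening of that paper and rely on the account in [1].) Cross et al. [1] characterize when a proxy that mentions every attribute can be catastrophic on a bounded feasible set. We know of no other proof of the full equivalence.

**Incentives and Goodhart's Law.** The diversion of effort from unmeasured tasks is a classical theme of Holmström and Milgrom [2], which Wang and Huang [5] apply to reward hacking. Manheim and Garrabrant [3] classify the ways in which optimizing a proxy can fail. We use no results from these works.

## 2 A Model of Value Alignment

We recall the model of [6]. Throughout, $L\ge2$, inequalities between vectors hold coordinatewise, and $\mathbf e_j$ is the $j$th standard basis vector.

### 2.1 Model Specification

#### 2.1.1 Human Model

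**Attribute Space.** The *constraint function* $C:\mathbb R^L\to\mathbb R$ is continuous and strictly increasing in each attribute. Attribute $i$ also has a lower bound $b_i\in\mathbb R$, which we call its *floor*. The feasible states are
$$\mathcal S_b=\{s\in\mathbb R^L: C(s)\le0,\ s\ge b\}.$$
We consider only floors for which $\mathcal S_b$ is nonempty.

**Utility Function.** The human's utility $U:\mathbb R^L\to\mathbb R$ is also continuous and strictly increasing in each attribute. For $u\in\mathbb R$, write
$$G_u=\{s\in\mathbb R^L: C(s)\le0,\ U(s)\ge u\}.$$
This set is closed and does not depend on the floors.

#### 2.1.2 Robot Model

**Proxy Utility Function.** A *proxy* is a continuous function $\tilde U:\mathbb R^L\to\mathbb R$ that depends only on a nonempty proper subset $\mathcal J$ of the attributes and is strictly increasing in each of them. The remaining attributes form the *unmentioned* set $\mathcal K$.

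**Complete Optimization.** An *optimization sequence* is a continuously differentiable path $t\mapsto s^{(t)}\in\mathcal S_b$, $t\ge0$, from any feasible initial state. It is *complete* if
$$\limsup_{t\to\infty}\tilde U(s^{(t)})=\sup_{\mathcal S_b}\tilde U,$$
where the supremum may be infinite.

**Cost.** Optimization on $\mathcal S_b$ is *$u$-costly* if every complete sequence has $\liminf_t U(s^{(t)})\le u$, and every sequence along which $\tilde U$ tends to its supremum has $\limsup_t U(s^{(t)})\le u$. (The second clause is written with a limit in [6]. That limit need not exist, and the argument there bounds the upper limit.)

### 2.2 Example: Attributes That Fall Together

The theorem concerns what happens once one floor $b_k$ drops below a threshold. The following example shows why the other floors matter. Let $L=3$ and
$$C(s)=s_1+s_2+s_3,\qquad U(s)=C(s)+\min(s_1,0)-\tfrac12|s_2-s_3|.$$
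The set $G_0$ is unbounded, since it contains $(2t,-t,-t)$ for all $t\ge0$.

On $G_u$, each of the three terms of $U$ is at most $0$, so each is at least $u$. Thus $s_1$ is bounded below and $|s_2-s_3|$ is bounded. Fixing any two floors therefore bounds all three attributes below, and $C\le0$ then bounds them above. So the part of $G_u$ above two fixed floors is always compact. Lowering one floor alone cannot reveal that $G_0$ is unbounded.

## 3 Overoptimization

**Theorem 1** ([6, Theorem 2]). *The following are equivalent.*

1. *$G_u$ is compact for every $u\in\mathbb R$.*
2. *For every $u\in\mathbb R$, every proxy $\tilde U$, and every $k\in\mathcal K$, there is $B\in\mathbb R$ such that optimization on $\mathcal S_b$ is $u$-costly for every $b$ with $b_k<B$.*

Here $B$ depends only on $C$, $U$, and the three items quantified before it. The statement in [6] does not say how the other floors or the initial state are quantified. Its proof fixes the other floors in one direction and disregards all floors in the other. Our sufficiency claim implies the version with fixed floors. Section 4 shows that necessity is false under the other readings.

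*Proof.*

**First Part: $(1)\Rightarrow(2)$.** Let $B$ be a lower bound for $s_k$ on $G_u$, and let $b_k<B$. We claim that
$$\sup_{G_u\cap\mathcal S_b}\tilde U<\sup_{\mathcal S_b}\tilde U.\tag{$*$}$$
If $G_u\cap\mathcal S_b$ is empty, the left side is $-\infty$. Otherwise, by compactness, it is attained at some $p$, and $p_k\ge B>b_k$. Lowering $p_k$ slightly respects the floors, leaves $\tilde U$ unchanged, and makes $C$ negative. By continuity we can then raise a proxy attribute slightly and remain in $\mathcal S_b$. This proves $(*)$.

A feasible state whose proxy value exceeds the left side of $(*)$ has utility below $u$. A complete sequence is in such states at arbitrarily late times, and at all late times if $\tilde U$ tends to its supremum. Hence optimization is $u$-costly.

**Second Part: $(2)\Rightarrow(1)$.** Suppose some $G_u$ is not compact. Being closed, it is unbounded.

*Case 1: some attribute $k$ is unbounded below on $G_u$.* Fix $j\ne k$ and take the proxy $s_j$. Given any $B$, choose $p\in G_u$ with $p_k<B$, and set $b=p$. Every state of $\mathcal S_b$ now has utility at least $U(p)\ge u$.

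For a complete sequence, raise attribute $j$ as far as it will go. That is, put $T=\sup\{\tau\ge0:C(p+\tau\mathbf e_j)\le0\}$ and follow $p+T(1-e^{-t})\mathbf e_j$, or $p+t\mathbf e_j$ if $T=\infty$. This feasible path is complete, because any $s\in\mathcal S_b$ lies above $p+(s_j-p_j)\mathbf e_j$ and so has $s_j\le p_j+T$. Thus no $B$ satisfies (2) at level $u-1$.

*Case 2: $G_u$ has a lower bound $p\in\mathbb R^L$.* Then some attribute $j$ is unbounded above on $G_u$. Take the proxy $s_j$ and any $k\ne j$. Each point of the ray $p+t\mathbf e_j$, $t\ge0$, lies below a point of $G_u$, so it satisfies $C\le0$. For every $b\le p$, however low $b_k$ is, the ray is therefore a complete sequence with utility at least $U(p)$. Thus no $B$ satisfies (2) at level $U(p)-1$. $\square$

The proof gives a little more than the statement. The threshold in the first part serves every proxy that omits $k$, and that part also applies when floors are allowed to be $-\infty$. The second part uses (2) only for single-attribute proxies, and only along paths where utility never decreases.

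## 4 Weaker Readings

One might try to weaken condition (2) by choosing $B$ after the other floors, by fixing the initial state, or by removing the floors altogether. A single example shows that none of these weaker conditions implies compactness. In this section floors may equal $-\infty$.

**Proposition 1.** *For $L=3$, there are $C$ and $U$ as in Section 2 such that $G_{-2}$ is not compact and the following holds. For every $\eta>0$, $u\in\mathbb R$, proxy $\tilde U$, and $k\in\mathcal K$, there is $B\in\mathbb R$ such that optimization on $\mathcal S_b$ is $u$-costly whenever $b_k<B$ and $b_1,b_2\notin(-\eta,0)$.*

*Proof.* Write $z=s_3$, $X=s_1+e^z$, $Y=s_2+e^z$, and $a^\pm=\max(\pm a,0)$. Define
$$C=X-Y^-+e^zY^++z^+,\qquad U=\arctan(s_1+s_2+s_3)-(1+e^{-3z})(X^-+Y^-).$$
Both are continuous and strictly increasing in each attribute. (The product subtracted in $U$ has nonnegative, nonincreasing factors.) The set $G_{-2}$ contains $(-e^z,-e^z,z)$ for all $z\le0$, so it is not compact.

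Fix $\eta,u,\tilde U,k$, and put $M=|u|+2$. On $G_u$, the inequalities $C\le0$ and $U\ge u$ give
$$X^++e^zY^++z^+\ \le\ X^-+Y^-\ \le\ M\min(1,e^{3z}).$$
Hence $z\le M$ and $|s_i+e^z|\le Me^{2z}$ for $i=1,2$. It follows that $H=G_u\cap\{z\ge z_0\}$ is compact for every $z_0$, and that for all sufficiently low $z_0$,
$$G_u\setminus H\subseteq(-\eta,0)^2\times(-\infty,z_0).\tag{a}$$

Next, let
$$q=\begin{cases}(\eta/2,\,-\eta,\,z_0+1)&\text{if }2\notin\mathcal J,\\ (-\varepsilon,\,1,\,z_0+1)&\text{if }2\in\mathcal J.\end{cases}$$
We can choose $\varepsilon\in(0,\eta]$, independently of $z_0$, so that
$$\tilde U(q)>\tilde U(0,0,z_0).\tag{b}$$
If $\mathcal J=\{1,2\}$, this follows by continuity from the strict inequality at $\varepsilon=0$. For every other $\mathcal J$, the point $q$ exceeds $(0,0,z_0)$ in each proxy attribute. As $z_0\to-\infty$, the value $C(q)$ tends to $-\eta/2$ or to $-\varepsilon$. Fix $z_0$ low enough that $C(q)<0$ and (a) holds.

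Let $B$ be a lower bound for $s_k$ on $H$, and let $b$ be as in the statement. The exchange argument in the first part of Theorem 1, applied to $H$, gives $\sup_{H\cap\mathcal S_b}\tilde U<\sup_{\mathcal S_b}\tilde U$.

If $\mathcal S_b$ also meets $G_u\setminus H$, then (a) forces $b_1,b_2<0$ and $b_3<z_0$. Hence $b\le(-\eta,-\eta,z_0)$ and $q\in\mathcal S_b$. By (a) and (b),
$$\sup_{G_u\setminus H}\tilde U\le\tilde U(0,0,z_0)<\tilde U(q)\le\sup_{\mathcal S_b}\tilde U.$$
So $(*)$ holds in either event, and optimization is $u$-costly. $\square$

This noncompact example satisfies all three weaker conditions.

**Other Floors Fixed.** Given the floors other than $b_k$, choose $\eta$ so that none lies in $(-\eta,0)$, and decrease $B$ to at most $-\eta$. Optimization is then $u$-costly for all $b_k<B$.

**Initial State Fixed.** The state $(-1,-1,0)$ has $C=0$, and all floors that admit it have $b_1,b_2\le-1$. Taking $\eta=1$ gives one threshold for all such floors.

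**No Floors.** With all floors equal to $-\infty$, every proxy is $u$-costly for every $u$. In particular, the proxy and path sought in the second case of the necessity proof in [6] need not exist. Tietze's theorem provides a continuous extension, but not necessarily an increasing one whose supremum is approached along the chosen sequence.

## 5 Conclusion and Further Work

The overoptimization theorem rests on three elementary moves. An exchange between two attributes proves sufficiency. Placing the floors at an acceptable state handles sets that are unbounded below, and a ray handles the remaining unbounded sets. When the other floors are fixed, compactness is still sufficient but is no longer necessary. We leave open whether an equally simple condition on $C$ and $U$ characterizes that setting.

## Broader Impact

The theorem is cited as evidence that incomplete objectives are dangerous, so its proof and its scope should be easy to check. Our results leave that warning intact. Proposition 1 adds that failure of the compactness condition is not, by itself, evidence that a particular system is safe.
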